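# Near-optimal modularity on similarity networks using convex total variation problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modularity $Q$ is a standard objective for dividing a network into communities. On similarity networks its maximum $Q^*$ is typically close to $1$, and good partitions are distinguished by the deficit $1-Q$. Boyd, Bae, Tai, and Bertozzi wrote the deficit as a convex total variation (TV) functional on a discrete domain, and proved that every symmetric convex relaxation in their variables has a trivial minimizer.

We show that a short list of asymmetric convex TV problems succeeds. For each fixed $\varepsilon>0$, we find in polynomial time a partition with $1-Q\le(1+\varepsilon)(1-Q^*)$ on *geometric* networks, meaning grid-like networks of fixed dimension whose density and weights vary by bounded factors. With high probability, these include graphs joining each of $N$ points to between $C\log N$ and $\sqrt N$ nearest neighbors, for points sampled from a density on a cube that is bounded above and below. The guarantee holds at the standard resolution, allows any number of communities, and uses no coordinates. We also treat *scaling* networks, defined only by power-law bounds on cuts below and above the community size. There the attainable ratios are, up to $\varepsilon$, exactly those attainable for multiway cut with every fixed number of terminals. Thus $1.3$ is attainable, and there is no approximation scheme unless P = NP.

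## 1. Introduction

A common way to cluster data is to join similar items by edges and then look for communities in the resulting network. The most widely used objective for the second step is modularity [23]. We use the following notation throughout.

**Definition 1.1.** $G$ is an undirected graph on a set $V$ of $N$ nodes, with rational weights $w_{ij}\ge0$ (loops allowed) and degrees $k_i=\sum_j w_{ij}>0$. We scale the weights so that $\sum_i k_i=1$.

The modularity of a partition $A_1,\dots,A_{\hat n}$ at resolution $\gamma>0$ is
$$Q=\sum_{\ell=1}^{\hat n}\sum_{i,j\in A_\ell}(w_{ij}-\gamma k_ik_j).$$
The standard resolution is $\gamma=1$. We write $Q^*$ for the maximum over all partitions, with $\hat n$ free.

On general graphs, $Q^*$ cannot be approximated within any constant factor unless P = NP [13], and the best additive error we know of is $0.3790$ [17]. Additive bounds say little about similarity networks. On random geometric graphs, for instance, $Q^*\to1$ [11], and even crude partitions have modularity near $1$. The informative quantity is the *deficit* $1-Q$. Minimizing it is a weighted correlation clustering problem, for which a ratio $O(\log N)$ is known [12].

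Hu, Laurent, Porter, and Bertozzi [19] connected modularity with TV minimization. Boyd, Bae, Tai, and Bertozzi [6] then showed that the deficit is a convex TV functional, so that only the discrete constraint is nonconvex. They also proved that no symmetric convex relaxation of this functional is informative, and so turned to a nonconvex heuristic. It worked well on similarity networks and less well on social and biological ones, and they asked what structural difference is responsible. This leaves open whether some property of similarity networks allows convex TV methods to reach the global optimum.

We identify such a property and make the following contributions.

Our main result, Theorem 5.1, is a polynomial-time approximation scheme for the deficit on geometric networks of fixed dimension (Definition 2.2), for a range of resolutions that contains $0<\gamma\le1$. The scheme uses linear programs, eigenvectors, convex TV minimization, and thresholding. At $\gamma=1$, both the number of communities and their typical size grow like powers of $N$. The result therefore cannot be obtained by cutting the graph into parts small enough for exhaustive search.

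We then determine what can be done from isoperimetric information alone. A scaling network (Definition 2.1) is one in which sets smaller than a community are expensive to cut out, while partitions into larger sets are cheap, both at power-law rates. On these networks, any ratio $\alpha$ for multiway cut gives the ratio $\alpha+\varepsilon$ for the deficit, and conversely (Theorems 5.2 and 5.3). Finally, when communities occupy a fixed fraction of a scaling network, a bounded number of labeled nodes makes the convex functional of [6] informative (Corollary 3.4).

The closest earlier work is that of Arora, Ge, and Sinop [3]. They approximate sparsest cut within $1+\varepsilon$ in time $2^{O(r)}\operatorname{poly}(N)$ when sets of size $N/r$ expand more than the optimum by a factor of order $\sqrt{\log N\log r}$. We borrow their plan of routing a low-rank flow, enumerating its eigenspace [2], and improving each candidate by a minimum cut [1]; see also [15]. Our new ingredients are a transport inequality with no loss in $N$, a reduction from many communities to boundedly many, and a proof that multiclass TV relaxations with a strong fidelity term are nearly exact on geometric networks.

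Section 2 defines the two classes of networks. Section 3 proves the transport inequality and its consequences. Section 4 describes the scheme, Section 5 proves its guarantees, and Section 6 concludes. Two proofs are deferred to an appendix.

## 2. Total Variation and Isoperimetry: Two Classes of Networks

For $S\subset V$, let $\operatorname{vol}S=\sum_{i\in S}k_i$ and $\partial S=\sum_{i\in S,\,j\notin S}w_{ij}$. The total variation of $f:V\to[0,\infty)$ is
$$|f|_{TV}=\tfrac12\sum_{ij}w_{ij}|f_i-f_j|=\int_0^\infty\partial\{f>t\}\,dt .\tag{2.1}$$
For a matrix we sum over the columns. A *partition matrix* $u$ has as its columns the indicators of the classes $A_\ell$ of a partition, some of which may be empty. The balanced TV formula of [6] reads
$$E(u):=1-Q=|u|_{TV}+\gamma\|k^Tu\|_2^2=\sum_\ell\big(\partial A_\ell+\gamma(\operatorname{vol}A_\ell)^2\big).$$
We write $E^*=1-Q^*$.

For a pseudometric $d$ on $V$, let $\langle w,d\rangle=\sum_{ij}w_{ij}d_{ij}$. A partition $\mathcal A$ defines the pseudometric $d_{\mathcal A}$ that is $0$ within classes and $1$ between them. Its total variation is $|\mathcal A|_{TV}=\langle w,d_{\mathcal A}\rangle$, which is twice the weight of the cut edges.

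**Definition 2.1.** Let $0<a\le1$ and $K\ge1$. The network is *$(a,K)$-scaling* at resolution $\gamma$ if there is $s>0$ such that, with $\phi=\gamma s$:

- **(S1)** every set with $0<\operatorname{vol}S\le s$ satisfies $\partial S/\operatorname{vol}S\ge K^{-1}\phi\,(s/\operatorname{vol}S)^a$;
- **(S2)** for every $t\ge K$, some partition $\mathcal A$ into sets of volume at most $ts$ satisfies $|\mathcal A|_{TV}\le K\phi\,t^{-a}$.

Here $s$ represents the volume of a community and $\phi$ its conductance. Each condition alone holds trivially for a suitable $s$; the assumption is that both hold for the same $s$. By (S1), every class $A$ contributes at least $K^{-1}\phi\operatorname{vol}A$ to $E$. Together with (S2) at $t=K$, this gives
$$\phi/K\le E^*\le2K\phi .\tag{2.2}$$
The two conditions also force $1/(KN)\le s<1$.

**Definition 2.2.** Let $D$ and $L$ be positive integers. The network is *$(D,L)$-geometric* with side $M\ge2$ if its nodes can be assigned to the cells of the grid $\{1,\dots,M\}^D$ so that, for some $1\le n_0\le M^L$ and $w_0>0$:

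- every cell contains between $n_0$ and $Ln_0$ nodes;
- $w_{ij}\ge w_0$ for distinct nodes in the same cell or in cells sharing a face;
- $w_{ij}\le Lw_0$ always, and $w_{ij}=0$ if the two cells differ by more than $L$ in some coordinate.

Grids with arbitrary weights in a fixed positive range are geometric. The next proposition, proved in the appendix, gives further examples and relates the two classes.

**Proposition 2.3.**

1. *Sample $N$ independent points from a density on $[0,1]^D$ bounded above and below by positive constants. Join each point to its $\kappa$ nearest neighbors, in any fixed metric bi-Lipschitz to the Euclidean one, with weights in a fixed positive range. There are constants $C,L$ such that, if $C\log N\le\kappa\le\sqrt N$, the graph is $(D,L)$-geometric with probability tending to $1$.*
2. *Let $G$ be $(D,L)$-geometric and $0<\gamma\le\sqrt M$. Then either the one-community partition is optimal, or $G$ is $(a,K)$-scaling with $\phi\le CM^{-1/4}$. The constants $a,K,C$ depend only on $D$ and $L$.*

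## 3. Transport Theorem and its Consequences

### 3.1. From isoperimetry to transport

Let $\Phi(x)=\min\{\partial S/\operatorname{vol}S:0<\operatorname{vol}S\le x\}$ be the conductance profile, with $\Phi(x)=\infty$ for $x<k_{\min}$. Call a symmetric matrix $p$ *$v$-spread* if
$$\sum_jp_{ij}=k_i,\qquad0\le p_{ij}\le k_ik_j/v .$$
Such a matrix distributes the mass of each node over a set of volume at least $v$.

**Theorem 3.1** (Transport inequality). *Let $0<v<1$ and $\Phi(v)>0$. One can compute in polynomial time a $v$-spread matrix $p$ such that, for every pseudometric $d$,*
$$\langle p,d\rangle\le\langle w,d\rangle\int_0^v\frac{dx}{x\,\Phi(x)} .$$

This reverses the passage from smoothing inequalities to isoperimetry in [9]. The integral is analogous to the average conductance of Lovász and Kannan [22]. Replacing $\Phi(x)$ by $\Phi(v)$ gives the logarithmic loss familiar from Leighton and Rao [20].

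*Proof.* Fix $d$. For $0<x\le v$, let $\Psi(x)$ be the minimum of $\langle p,d\rangle$ over matrices with row and column sums $k$ and $0\le p_{ij}\le k_ik_j/x$. The matrix $kk^T$ is always feasible. For $x\le k_{\min}$ so is $\operatorname{diag}(k)$, and then $\Psi(x)=0$. By linear programming duality,
$$\Psi(x)=\max_{y,z\in\mathbb R^N}\ \sum_ik_iy_i+\sum_jk_jz_j-\frac1x\sum_{ij}k_ik_j(y_i+z_j-d_{ij})_+ .\tag{3.1}$$

Take $x\ge k_{\min}$ and a maximizer $(y,z)$. For fixed $z$, the objective separates over $i$ and is maximized by
$$y_i=\min\{t:\operatorname{vol}\{j:d_{ij}-z_j\le t\}\ge x\},$$
so we may assume that $y$ has this form. Put $f_{ij}=(y_i+z_j-d_{ij})_+$. Then:

- (a) $|y_i-y_{i'}|\le d_{ii'}$, by the triangle inequality;
- (b) $\operatorname{vol}\{j:f_{ij}>0\}\le x$ for each $i$, by the definition of $y_i$;
- (c) $\operatorname{vol}\{i:f_{ij}>0\}\le x$ for each $j$, since otherwise lowering $z_j$ slightly would increase the objective.

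The quantity $(f_{ij}-f_{i'j})_+$ vanishes unless $f_{ij}>0$. It is at most $d_{ii'}+y_i-y_{i'}$, which is nonnegative by (a). Hence (b) gives
$$\sum_jk_j(f_{ij}-f_{i'j})_+\le x\,(d_{ii'}+y_i-y_{i'}).$$
Adding the same bound with $i$ and $i'$ exchanged yields $\sum_jk_j|f_{ij}-f_{i'j}|\le2x\,d_{ii'}$. On the other hand, (c) and (2.1) give $|f_{\cdot j}|_{TV}\ge\Phi(x)\sum_ik_if_{ij}$. Therefore
$$\Phi(x)\sum_{ij}k_ik_jf_{ij}\le\sum_jk_j|f_{\cdot j}|_{TV}\le x\,\langle w,d\rangle .$$

For $x'<x$, insert the same $(y,z)$ into (3.1) at $x'$. This gives
$$\Psi(x)-\Psi(x')\le\Big(\frac1{x'}-\frac1x\Big)\sum_{ij}k_ik_jf_{ij}\le\frac{x-x'}{x'\,\Phi(x)}\,\langle w,d\rangle .$$
Sum over finer and finer subdivisions of $[k_{\min},v]$. Since $1/\Phi$ is bounded and monotone there, we get $\Psi(v)\le\Theta\langle w,d\rangle$, where $\Theta$ is the integral in the statement.

So far $p$ depends on $d$. The function $\langle p,d\rangle-\Theta\langle w,d\rangle$ is affine in each variable. The feasible matrices form a polytope, and so do the pseudometrics bounded by $1$. By the minimax theorem and homogeneity, one $p$ works for all $d$, and we may symmetrize it.

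Finally, by Farkas' lemma, $\langle p,d\rangle\le t\langle w,d\rangle$ holds for all $d$ exactly when it is a nonnegative combination of the $O(N^3)$ inequalities defining pseudometrics. Minimizing $t$ over $v$-spread $p$ is thus a linear program of polynomial size. ∎

Under (S1), for $v\le s$, the theorem gives a bound independent of $N$:
$$\langle p,d\rangle\le\frac K{a\phi}\Big(\frac vs\Big)^a\langle w,d\rangle .\tag{3.2}$$

### 3.2. Reduction to a bounded number of communities

Condition (S2) says that cheap coarse partitions exist. We need to find one without losing a factor $\log N$. We use spreading metrics [16] and region growing [18, 20], with regions grown around a net as in [4]. Inequality (3.2) keeps the net small.

**Proposition 3.2.** *Let $G$ be $(a,K)$-scaling with $s$ given, and let $0<\eta<1$. There is $R_0=R_0(a,K,\eta)$ such that one can compute in polynomial time a partition $\mathcal A$ into "active" and "frozen" pieces, where each active piece has volume at most $R_0s$ and*
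$$|\mathcal A|_{TV}+\gamma\sum_{W\text{ frozen}}(\operatorname{vol}W)^2\le\eta\phi .\tag{3.3}$$

*Proof.* Let $R_0\ge2K$ be an integer and $R_j=R_0^{2^j}$. Start with the single active piece $V$, at the least $j$ with $R_j^2s\ge1$, and perform one round for each of $R=R_j,R_{j-1},\dots,R_0$. A round reduces the bound on active volumes from $R^2s$ to $Rs$.

We show that if $|\mathcal A|_{TV}\le\phi$ before a round, then the round increases the left side of (3.3) by at most $C(a,K)\,\phi R^{-a}\log R$. For large $R_0$ these increments sum to at most $\eta\phi$, so the proposition follows by induction.

*A metric with small balls.* Minimize $\langle w,d\rangle$ over pseudometrics $d\le1$ such that $\sum_jk_j(1-d_{ij})\le Rs/2$ for all $i$. By (S2) with $t=R/2$, the minimum is at most $2K\phi R^{-a}$. Every closed ball $B(i,1/2)$ has volume at most $Rs$.

*A small net.* Put $b=\lceil3/a\rceil$ and $v=sR^{-b}$. Call a node $i$ of an active piece $P$ *light* if $\operatorname{vol}(P\cap B(i,1/8))<v/2$. A $v$-spread matrix moves at least half the mass of a light node a distance at least $1/8$ in the pseudometric $d+d_{\mathcal A}$. By (3.2), the light nodes have total volume at most
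$$16\cdot\frac K{a\phi}R^{-3}(2K\phi+\phi)\le\frac{48K^2}{aR^3}.$$

In each active $P$, choose as *centers* a maximal set of non-light nodes at pairwise distances greater than $1/4$. Their balls of radius $1/8$ are disjoint, so their number is $n\le2R^{2+b}$. Every non-light node of $P$ is within $1/4$ of a center.

*Region growing.* Let $m_P=\sum_{e\subset P}w_ed_e$, summed over edges, and process the centers in turn. Let $U\subset P$ be the set not yet removed when center $c$ is reached. For an edge $e=\{i,j\}$, let $I_e$ be the interval between $d_{ci}$ and $d_{cj}$, which has length at most $d_e$. Set
$$F(\rho)=m_P/n+\sum_{e\subset U}w_e\,|I_e\cap[0,\rho]| .$$
For almost every $\rho$, the derivative $F'(\rho)$ is the weight of the edges between $U\cap B(c,\rho)$ and the rest of $U$. Since $F(1/2)\le(n+1)F(1/4)$, some such $\rho\in[1/4,1/2]$ has $F'(\rho)\le4\log(n+1)F(\rho)$. Remove $U\cap B(c,\rho)$ and make it a new active piece.

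Only edges touching the removed set contribute to the sum in $F(\rho)$, and they contribute to no later center. So the total weight cut inside $P$ is at most $8\log(n+1)\,m_P$. Summed over all pieces, this is $O(\phi R^{-a}\log R)$.

Freeze what remains of $P$. It consists of light nodes, so the newly frozen pieces add at most
$$\gamma R^2s\cdot\frac{48K^2}{aR^3}=\frac{48K^2\phi}{aR}$$
to the second term of (3.3). ∎

### 3.3. Breaking the symmetry

Fix $P\subset V$ and consider matrices with rows indexed by $P$ and with $q$ columns. We write $|u|_P$ and $\partial_P$ for total variation and cuts that count only edges inside $P$. Put
$$\|u\|^2=\sum_{i,\ell}k_iu_{i\ell}^2,\qquad\operatorname{dist}(u,u')=\tfrac12\sum_{i,\ell}k_i|u_{i\ell}-u'_{i\ell}| .$$
For partition matrices, $\operatorname{dist}$ is the volume on which the labels differ.

**Lemma 3.3** (Seeds). *Let $p$ be $v$-spread and $\zeta>0$. One can compute a list of partition matrices on $P$, called seeds, whose length is bounded in terms of $q$, $\zeta$, and $\operatorname{vol}P/v$, with the following property. For every partition matrix $u$ on $P$ with classes $A_1,\dots,A_q$, some seed $f$ satisfies*
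$$\operatorname{dist}(f,u)\le2\zeta^2\operatorname{vol}P+4\tau(u),\qquad\text{where }\ \tau(u)=\sum_\ell\sum_{i\in A_\ell,\ j\in V\setminus A_\ell}p_{ij}.$$

*Proof.* The operator $(Hg)_i=k_i^{-1}\sum_{j\in P}p_{ij}g_j$ is self-adjoint for the $k$-weighted inner product on $\mathbb R^P$. It is substochastic, so its eigenvalues are at most $1$. Moreover,
$$\operatorname{tr}H^2=\sum_{i,j\in P}\frac{p_{ij}^2}{k_ik_j}\le\frac{\operatorname{vol}P}v .$$
Hence the span $X$ of the eigenvectors with eigenvalue at least $1/2$ has dimension at most $4\operatorname{vol}P/v$. Let $\Pi$ project each column onto $X$. Then
$$\tfrac12\|u-\Pi u\|^2\le\sum_\ell\big(u_\ell,(I-H)u_\ell\big)_k=\tau(u).$$

For $z\in X^q$, let $f$ assign each node to a largest entry of its row of $z$. If node $i$ has label $\ell$ in $u$ and $\ell'\ne\ell$ in $f$, then $(1-z_{i\ell})^2+z_{i\ell'}^2\ge1/2$. Thus
$$\operatorname{dist}(f,u)\le2\|z-u\|^2\le2\|z-\Pi u\|^2+4\tau(u).\tag{3.4}$$
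Since $\|\Pi u\|^2\le\operatorname{vol}P$, it suffices to let $z$ range over a grid that approximates the ball of radius $\sqrt{\operatorname{vol}P}$ in $X^q$ to within $\zeta\sqrt{\operatorname{vol}P}$. ∎

Exact eigenvectors are not needed. Diagonalizing a self-adjoint operator within $\min(\zeta^2,1/4)$ of $H$ changes only the absolute constants.

A few labels can replace the enumeration. This gives a guarantee for a variant of the semi-supervised functional of [6].

**Corollary 3.4.** *Assume (S1) with $s\ge1/K$, and let $0<\varepsilon<1$. Let $u^*$ be a partition matrix on $V$ with $|u^*|_{TV}\le\gamma$, such as any maximizer of modularity. From its labels at $n=n(a,K,\varepsilon)$ nodes drawn independently from $k$, one can compute in polynomial time a seed $f$ such that, with probability at least $0.9$, every minimizer of the convex functional*
$$|u|_{TV}+\gamma\|k^Tu\|_2^2+\frac\gamma\varepsilon\operatorname{dist}(u,f)$$
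*over row-stochastic matrices satisfies $\operatorname{dist}(u,u^*)\le4\varepsilon$.*

*Proof.* Take $P=V$, $v=\theta s$, and $p$ from Theorem 3.1. Then $\dim X\le4K/\theta$, and (3.2) gives $\tau(u^*)\le K^2\theta^a/a$. The coefficients of $\Pi u^*$ in an orthonormal basis of $X$ are expectations under $k$. Estimating them by sample means gives $z$ with $\mathbb E\|z-\Pi u^*\|^2\le\dim X/n$.

Choose $\theta$ small and then $n$ large. By (3.4) and Markov's inequality, $\operatorname{dist}(f,u^*)\le\varepsilon^2$ with probability at least $0.9$. The functional is then at most $2\gamma+\varepsilon\gamma$ at $u^*$, so every minimizer has $\operatorname{dist}(u,f)\le3\varepsilon$. ∎

## 4. Convex Scheme

### 4.1. Description

On an active piece $P$, we wish to minimize $E_P(u)=|u|_P+\gamma\|k^Tu\|_2^2$. Given a seed $f$, we replace the balance term by a fidelity term:
$$J_f(u)=|u|_P+\Lambda\operatorname{dist}(u,f),\qquad\Lambda=\Lambda_0\phi .$$
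These functionals are convex and are not symmetric in the labels, so the obstruction of [6] does not apply to them.

> **Seeded TV scheme** (parameters $\eta,q,\Lambda_0,\theta,\zeta$)
>
> 1. Compute the pieces of Proposition 3.2.
> 2. Compute the matrix $p$ of Theorem 3.1 with $v=\theta s$.
> 3. For each active piece $P$ and each seed $f$ from Lemma 3.3, minimize $J_f$ over row-stochastic matrices and threshold the minimizer as in Section 4.2.
> 4. On each active piece, keep the partition with the least $E_P$. Output its classes together with the frozen pieces.

The scale $s$ need not be known. Rounding $s$ down to a power of two preserves Definition 2.1 with $4K$ in place of $K$. After this change of $K$, we run the scheme for every power of two in $[1/(KN),1)$, skipping values for which a linear program is infeasible. We return the best result, or the one-community partition if that is better. The analysis below concerns the correct $s$.

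### 4.2. On thresholding

Let $F_1,\dots,F_q$ be the classes of $f$, and set
$$c_\ell(S)=\partial_PS+\tfrac\Lambda2\operatorname{vol}(S\triangle F_\ell),\qquad I_f=\sum_\ell\min_{S\subset P}c_\ell(S).$$
For row-stochastic $u$, the coarea formula gives
$$J_f(u)=\sum_\ell\int_0^1c_\ell(\{u_\ell>t\})\,dt\ \ge\ I_f .\tag{4.1}$$

Join each node $i\in F_\ell$ to a new terminal $\ell$ by an edge of weight $\Lambda k_i/2$. On partition matrices, $J_f$ is then twice the weight of the edges cut in separating the $q$ terminals. So minimizing $J_f$ over partitions is a *multiway cut* problem, and Step 3 solves its standard relaxation [7].

Let $\bar u$ be the relaxed minimizer. For $0\le t<1/q$, the sets $T_\ell=\{\bar u_\ell>t\}$ cover $P$, so the sets $T_\ell\setminus(T_1\cup\dots\cup T_{\ell-1})$ partition it. *Thresholding* returns the partition $\hat u$ of this form with the least $J_f$.

**Lemma 4.1.** *For every partition matrix $u$ on $P$,*
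$$J_f(\hat u)-J_f(u)\le q^2\,\big(J_f(u)-I_f\big).$$

*Proof.* Let $e_\ell=c_\ell(T_\ell)-\min c_\ell\ge0$. By (4.1) and $J_f(\bar u)\le J_f(u)$, some $t<1/q$ has $\sum_\ell e_\ell\le q\,(J_f(u)-I_f)$.

For $\ell\ne\ell'$, the usual uncrossing inequality for cuts holds:
$$c_\ell(S\setminus T)+c_{\ell'}(T\setminus S)\le c_\ell(S)+c_{\ell'}(T).$$
It is checked edge by edge and node by node, using $F_\ell\cap F_{\ell'}=\emptyset$. Taking $T=T_{\ell'}$ gives $c_\ell(S\setminus T_{\ell'})\le c_\ell(S)+e_{\ell'}$. Hence the $\ell$-th class of the partition costs at most $\min c_\ell+\sum_{\ell'\le\ell}e_{\ell'}$. Summing over $\ell$ gives $J_f(\hat u)\le I_f+q^2(J_f(u)-I_f)$, and $I_f\le J_f(u)$ finishes the proof. ∎

### 4.3. On the choice of parameters

Let $G$ be $(a,K)$-scaling. Given $\eta$, take $R_0$ from Proposition 3.2 and $q=\lceil R_0/\eta\rceil$. For each active $P$, let $u^P$ minimize $E_P$ among partition matrices with $q$ columns. Let $\mathcal C$ be the partition of $V$ formed by the classes of all the $u^P$ and the frozen pieces.

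**Proposition 4.2.** *We have $E(\mathcal C)\le E^*+2\eta\phi\le4K\phi$. For every $\xi>0$ there are $\theta,\zeta$, depending only on $a,K,\xi$, for which the seed lists contain seeds $f^P$ with*
$$\sum_P\delta_P\le\xi,\qquad\text{where }\ \delta_P=\operatorname{dist}(f^P,u^P).$$
*If $\Lambda_0\ge2R_0$ and Step 3 produces $\hat u^P$ from $f^P$, then the output satisfies*
$$E\le E^*+2\eta\phi+2\Lambda\xi+\sum_P\big(J_{f^P}(\hat u^P)-J_{f^P}(u^P)\big).\tag{4.2}$$

*Proof.* Restrict an optimal partition to $P$, and merge its classes at random into $q$ groups, as in [14]. This cuts no new edge inside $P$. It raises the sum of squared volumes by at most $(\operatorname{vol}P)^2/q$ in expectation. Hence
$$\sum_PE_P(u^P)\le E^*+\gamma R_0s/q\le E^*+\eta\phi .$$
Adding (3.3) and using (2.2) proves the first claim.

By (3.2), $\sum_P\tau(u^P)\le\langle p,d_{\mathcal C}\rangle\le4K^2\theta^a/a$. Lemma 3.3 then gives seeds with $\sum_P\delta_P\le2\zeta^2+16K^2\theta^a/a$, which proves the second claim.

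For any two partition matrices on $P$, expanding the differences of squares gives
$$\gamma\|k^Tu\|_2^2-\gamma\|k^Tu'\|_2^2\le2\gamma\operatorname{vol}P\cdot\operatorname{dist}(u,u')\le2R_0\phi\operatorname{dist}(u,u').\tag{4.3}$$
Apply this to $\hat u^P$ and $u^P$, with the triangle inequality through $f^P$. Since $J_{f^P}(u^P)=|u^P|_P+\Lambda\delta_P$, we get
$$E_P(\hat u^P)\le E_P(u^P)+J_{f^P}(\hat u^P)-J_{f^P}(u^P)+2\Lambda\delta_P .$$
Summing over $P$ gives (4.2). ∎

Since $\operatorname{vol}P/v\le R_0/\theta$, each piece has a bounded number of seeds. The running time is therefore a constant, depending on the parameters, times a fixed polynomial in the input size.

## 5. Results

### 5.1. Summary

In all three theorems, $0<\varepsilon<1$ and the number of communities is unrestricted.

**Theorem 5.1** (Geometric networks). *Fix $D$, $L$, and $\varepsilon$. There is a deterministic algorithm that, given a $(D,L)$-geometric network of side $M$ and a resolution $0<\gamma\le\sqrt M$, returns a partition with*
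$$1-Q\le(1+\varepsilon)(1-Q^*).$$
*It is given neither $M$ nor the assignment of nodes to cells. Its running time is $C(D,L,\varepsilon)$ times a fixed polynomial in the input size.*

**Theorem 5.2** (Scaling networks). *Let $1\le\alpha\le2$, and suppose that multiway cut with any fixed number of terminals has a polynomial-time $\alpha$-approximation. Then for all fixed $a,K,\varepsilon$, and at any resolution, one can find in polynomial time a partition of any $(a,K)$-scaling network with*
$$1-Q\le(\alpha+\varepsilon)(1-Q^*).$$

If the multiway cut guarantee holds in expectation, so does this one. Sharma and Vondrák [24] give $\alpha=1.2965$.

**Theorem 5.3** (Converse). *For all $q\ge3$ and $\varepsilon$ there is $K$ with the following property. A polynomial-time $\beta$-approximation of the deficit on $(\frac12,K)$-scaling networks at $\gamma=1$ yields a polynomial-time $(1+\varepsilon)\beta$-approximation for multiway cut with $q$ terminals.*

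Multiway cut with three terminals has no approximation scheme unless P = NP [10]. Hence Theorem 5.1 does not extend to all scaling networks unless P = NP. The proof of Theorem 5.3 is in the appendix.

### 5.2. Analysis of scaling networks

*Proof of Theorem 5.2.* In Step 3, use the given multiway cut algorithm in place of relaxation and thresholding. Take $\Lambda_0=2R_0$ and $\xi=\eta/\Lambda_0$. The sum in (4.2) is at most
$$(\alpha-1)\sum_PJ_{f^P}(u^P)\le(\alpha-1)\big(E(\mathcal C)+\Lambda\xi\big).$$
So $E\le\alpha E^*+7\eta\phi$. By (2.2), the choice $\eta=\varepsilon/(7K)$ suffices. ∎

### 5.3. Analysis of geometric networks

By Lemma 4.1, thresholding is nearly lossless if the classes gain little by optimizing their boundaries independently of each other. We show that this holds because, at a suitable scale, almost all of the interface separates only two classes. The telescoping sum in the next proof follows the idea of quantitative differentiation [8].

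In this subsection $G$ is $(D,L)$-geometric, and $c,C$ denote positive constants depending only on $D$ and $L$. Up to such constants, every degree is $n_0w_0$, every cell has volume $M^{-D}$, and $n_0^2w_0=M^{-D}$.

**Lemma 5.4** (Two classes per cube). *Let $\mathcal C$ be any partition of $V$, and let $r_0,n$ be positive integers. There are $r\in\{r_0,2r_0,\dots,2^{n-1}r_0\}$ and $Y\subset V$ with*
$$\operatorname{vol}Y\le C\,(1+r/n)\,|\mathcal C|_{TV}$$
*such that, in every cube of side $r$ cells, the nodes outside $Y$ belong to at most two classes.*

*Proof.* Give each cell the label $h$ of a most frequent class in it. Let $Y_0$ be the set of nodes whose class differs from the label of their cell. Such a node is separated from at least half of its cell, so $\operatorname{vol}Y_0\le C|\mathcal C|_{TV}$.

Suppose two cells sharing a face have different labels, and let $(x_\ell)$ and $(y_\ell)$ be their class frequencies. We claim that $\sum_\ell x_\ell y_\ell\le1/2$. This is clear if every $x_\ell\le1/2$. Otherwise, say $x_1>1/2$. Then $y_1\le1/2$, and the sum is at most $x_1y_1+(1-x_1)(1-y_1)\le1/2$. So at least half of the pairs between the two cells are cut, and there are at most $CM^D|\mathcal C|_{TV}$ such faces.

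Regard $h$ as a function on $[0,M]^D$ that is constant on unit cubes, and extend it by reflection to a $2M$-periodic function on $\mathbb R^D$. For $x$ uniform over a period, set
$$\mu(y)=\Pr[h(x)\ne h(x+y)],\qquad\nu(y)=\Pr[h(x-y)\ne h(x)\text{ and }h(x+y)\ne h(x)].$$
Moving one coordinate at a time shows that $\mu(y)\le C\|y\|_1|\mathcal C|_{TV}$. Inclusion–exclusion gives $\mu(2y)\le2\mu(y)-\nu(y)$.

Let $\bar\mu(\rho)$ and $\bar\nu(\rho)$ be the averages over $y\in[-\rho,\rho]^D$. Then
$$\frac{\bar\nu(\rho)}\rho\le2\Big(\frac{\bar\mu(\rho)}\rho-\frac{\bar\mu(2\rho)}{2\rho}\Big).$$
Sum this with $\rho=20Dr$ over the $n$ allowed values of $r$. The right side telescopes, so some $r$ satisfies $\bar\nu(\rho)\le C(r/n)|\mathcal C|_{TV}$. Fix this $r$.

Let $m(x,\ell)$ be the fraction of $x+[-\rho,\rho]^D$ on which $h=\ell$. Call a cell *thin* if $m(x,h(x))\le0.4$ at all of its points. At such a point, at least a fifth of all $y\in[-\rho,\rho]^D$ have both $h(x-y)$ and $h(x+y)$ different from $h(x)$. Hence the fraction of thin cells is at most $5\bar\nu(\rho)$. Let $Y$ consist of $Y_0$ and the nodes of the thin cells. It has the stated volume.

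As $x$ moves within a cube of side $r$, each $m(x,\ell)$ changes by at most $Dr/(2\rho)=1/40$. If the cube contained non-thin cells with three different labels, each of the three would have density greater than $0.4-1/40>1/3$ at a single point. This is impossible. ∎

*Proof of Theorem 5.1.* By Proposition 2.3, we may assume that $G$ is $(a,K)$-scaling with $\phi\le CM^{-1/4}$. Put $\eta=\varepsilon/(4K)$, which fixes $R_0$ and $q$. Let $n$ be a large integer, chosen below, and set
$$r_0=\Big\lfloor\frac{1}{2^nR_0\phi}\Big\rfloor,\qquad\Lambda_0=2^{n+4}DLR_0,\qquad\xi=\frac\eta{4q^2\Lambda_0}.$$
If $r_0<n$, then $M$, and hence $N\le LM^{L+D}$, is bounded in terms of $D,L,\varepsilon$. The algorithm solves all inputs up to that size by exhaustive search. So assume $r_0\ge n$.

Apply Lemma 5.4 to the partition $\mathcal C$ of Section 4.3, and put $\lambda=4DL/r$. Using $r_0\le r\le1/(R_0\phi)$ and $|\mathcal C|_{TV}\le4K\phi$, we obtain
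$$\frac{2DL}r+2R_0\phi\le\lambda\le\frac\Lambda2,\qquad\lambda\operatorname{vol}Y\le\frac{CK\phi}n .\tag{5.1}$$

Fix an active piece $P$, and let $A_1,\dots,A_q$ be the classes of $u^P$. We claim that *arbitrary* sets $S_1,\dots,S_q\subset P$ satisfy
$$|u^P|_P\le\sum_\ell\big(\partial_PS_\ell+\lambda\operatorname{vol}(S_\ell\triangle A_\ell)\big)+\lambda\operatorname{vol}(Y\cap P).\tag{5.2}$$

To prove this, we build a partition $u'$ of $P$ from the $S_\ell$. Call a node of $P$ *bad* if it lies in $Y$ or in some $S_\ell\triangle A_\ell$, and let $b$ be the volume of the bad nodes. Divide $P$ into blocks by a uniformly shifted grid of cubes of side $r$. Each edge joins different blocks with probability at most $DL/r$.

In each block, choose two distinct labels $\ell,\ell'$ that include the labels of all its nodes outside $Y$. Name them so that $S_\ell$ cuts no more weight inside the block than $S_{\ell'}$ does. Let $u'$ assign $\ell$ to the nodes of the block in $S_\ell$, and $\ell'$ to the others. Nodes that are not bad keep their labels, so $\operatorname{dist}(u',u^P)\le b$.

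The edges cut by $u'$ are of three kinds.

- Inside a block, twice the weight cut by $u'$ is at most the weight cut there by $S_\ell$ plus that cut by $S_{\ell'}$.
- A cut edge between blocks with no bad endpoint is cut by two of the sets $S_1,\dots,S_q$, namely those indexed by the labels of its endpoints.
- The edges between blocks with a bad endpoint have expected weight at most $(DL/r)\,b$.

Hence some shift gives $|u'|_P\le\sum_\ell\partial_PS_\ell+(2DL/r)\,b$. Since $u^P$ minimizes $E_P$, (4.3) gives $|u^P|_P\le|u'|_P+2R_0\phi\,b$. With (5.1), this proves (5.2).

Now let $S_\ell$ minimize $c_\ell$ for the seed $f^P$. By the triangle inequality, $\lambda\le\Lambda/2$, and (5.2),
$$I_{f^P}\ge\sum_\ell\Big(\partial_PS_\ell+\tfrac\Lambda2\operatorname{vol}(S_\ell\triangle A_\ell)\Big)-\Lambda\delta_P\ge|u^P|_P-\lambda\operatorname{vol}(Y\cap P)-\Lambda\delta_P .$$
Thus $J_{f^P}(u^P)-I_{f^P}\le\lambda\operatorname{vol}(Y\cap P)+2\Lambda\delta_P$. Combining Lemma 4.1, (4.2), and (5.1), we get
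$$E\le E^*+2\eta\phi+(2+2q^2)\Lambda\xi+q^2CK\phi/n .$$
The third term is at most $\eta\phi$ by the choice of $\xi$. The fourth is at most $\eta\phi$ if we choose $n\ge q^2CK/\eta$. Hence $E\le E^*+4\eta\phi\le(1+\varepsilon)E^*$, by (2.2). ∎

## 6. Conclusion

The failure of a single symmetric convex relaxation does not prevent convex TV methods from optimizing modularity. On geometric networks of fixed dimension, boundedly many convex problems per piece bring the deficit within any fixed factor $1+\varepsilon$ of its minimum. On scaling networks, the remaining difficulty is exactly that of multiway cut.

The results also suggest an answer to the structural question of [6]. Our method relies on conductance falling as sets grow, whereas the measured conductance profiles of large social networks rise beyond a small size [21]. We have not proved that this explains the behavior of the heuristic in [6].

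The constants in our running times are far too large for practical use. Proposition 2.3 also does not cover a fixed number of nearest neighbors, as used in the experiments of [6]. Removing either limitation remains open.

## Appendix A. Deferred proofs

*Proof of Proposition 2.3.* (1) Divide the cube into $M^D$ equal cells, and put $\bar n=N/M^D$. If $\bar n\ge C_1\log N$, then Chernoff's inequality and a union bound show that, with probability tending to $1$, every cell contains between $c\bar n$ and $C\bar n$ points. On this event, if $i$ and $j$ lie in equal or adjacent cells, at most $C_2\bar n$ points are as close to $i$ as $j$ is.

Choose the least $M$ with $C_2\bar n\le\kappa$. Then $\bar n\asymp\kappa$, and all such pairs are joined. If the cells of $i$ and $j$ are more than a large constant $L$ apart, each of the two points has more than $\kappa$ closer neighbors, so they are not joined. Finally, $\kappa\le\sqrt N$ gives $\bar n\le CM^D$, so $n_0\le M^L$ for large $L$.

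(2) Let $x=\operatorname{vol}S\le1/2$. One of $S$ and $S^c$, say $S'$, holds a strict majority in at most half of the cells. Let $Z$ be the set of those cells, $\vartheta_z$ the fraction of cell $z$ lying in $S'$, and $\sigma=\sum_z\vartheta_z\ge cM^Dx$.

A cell $z\notin Z$ contributes at least $w_0n_0^2\vartheta_z/2$ to $\partial S$. A face between $Z$ and its complement contributes at least $w_0n_0^2/4$. A nonempty set $Z$ of at most half the cells has at least $|Z|^{1-1/D}$ such faces [5]. Either $|Z|\ge\sigma/2$ or $\sum_{z\notin Z}\vartheta_z\ge\sigma/2$, so
$$\partial S\ge c_0\min\big(x,\ x^{1-1/D}/M\big).\tag{A.1}$$

In particular, $\partial S\ge(c_0/M)\operatorname{vol}S\,(1-\operatorname{vol}S)$ for all $S$. If $\gamma\le c_0/M$, every partition therefore has $E\ge\gamma$, and one community is optimal.

Otherwise put $s=\frac12\big(c_0/(\gamma M)\big)^{D/(D+1)}\le\frac12$. Then
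$$\phi\asymp s^{-1/D}/M\asymp(\gamma M^{-D})^{1/(D+1)}\le M^{-1/4}.$$
For $0<x\le s$, (A.1) gives $\partial S/x\ge c\min(1,\phi(s/x)^{1/D})$. Every node has volume at least $cM^{-L-D}$. So with $a=1/(4L+4D)$ we have $\phi(s/x)^a\le C$, and (S1) follows.

For (S2), use a randomly shifted grid of cubes of side $b=\lfloor c\,t^{1/D}/\phi\rfloor$. For small $c$ the cubes have volume at most $ts$, and $b\ge1$ once $t\ge K$ with $K$ large. The expected total variation is at most $DL/b\le C\phi\,t^{-1/D}$. ∎

*Proof of Theorem 5.3.* Let $G_0$ be an instance with $q$ terminals and optimum $\mathrm{OPT}>0$. Compute a multiway cut of weight $X\le2\,\mathrm{OPT}$ [10]. Contract the edges heavier than $X$, and round the other weights up to multiples of $\varepsilon X/(8e)$, where $e$ is the number of edges. At the price of a factor $1+\varepsilon/4$, we may thus assume that $G_0$ is an unweighted multigraph of polynomial size. We reuse $e$, $X$, and $\mathrm{OPT}$ for it, and we discard components without a terminal.

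*Construction.* We use unnormalized weights. Fix an integer $R\ge8q^2/\varepsilon$. A *unit* has $R$ hub nodes and one copy of $G_0$ for each of the $\nu$ injective maps from terminals to hubs, with each terminal identified with its image. Put
$$n=2q^2\nu Xe^2,\qquad V_0=2q^2\nu Xn .$$
Add equal loops at the hubs so that the unit has volume $V_0$. Since $2e\nu\le V_0/10$, each hub has volume at least $0.9V_0/R$. Let $G$ consist of $n$ disjoint units, and let $\gamma=1$.

*The network is scaling.* After normalization, take $K=2R$ and $s=\phi=1/(2Rn)$. The units themselves verify (S2). A set of volume at most $s$ contains no hub. In each copy of $G_0$ that it meets, it has unnormalized cut at least $1$ and volume at most $2e$. So its conductance is at least $1/(2e)$. A nonempty set has normalized volume at least $1/(nV_0)$, so
$$\phi\,(s/\operatorname{vol}S)^{1/2}\le\frac{\sqrt{V_0}}{2n}=\frac1{2e}.$$
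This verifies (S1) with $a=1/2$.

*Recovering a multiway cut.* Splitting communities along units does not increase $E$, so we may assume that each community lies in one unit. The contribution of a unit to $nV_0E$ is
$$2\,(\text{number of cut edges})+2q^2\nu X\sum_\ell(\operatorname{vol}A_\ell/V_0)^2 .\tag{A.2}$$
Use the same optimal multiway cut in every copy. By symmetry, this gives $R$ communities of equal volume in each unit, and (A.2) is at most $2\nu\,\mathrm{OPT}\,(1+2q^2/R)$.

Conversely, consider any partition. Each copy whose terminals lie in distinct communities yields a multiway cut of $G_0$. Let $X'\le X$ be the least weight among these cuts and the initial one.

In a given unit, let $\rho$ be the probability that two distinct random hubs share a community. At least a fraction $1-\binom q2\rho$ of its copies have separated terminals. Also
$$\sum_\ell(\operatorname{vol}A_\ell/V_0)^2\ge0.81\,\frac{R-1}R\,\rho\ge\frac\rho2 .$$
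So (A.2) is at least
$$2\nu X'\Big(1-\binom q2\rho\Big)+q^2\nu X\rho\ge2\nu X' .$$
A $\beta$-approximate partition therefore gives $X'\le\beta(1+\varepsilon/4)\,\mathrm{OPT}$. Since $(1+\varepsilon/4)^2\le1+\varepsilon$, the theorem follows. ∎
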